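\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reach}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Exp}{Exp}

\begin{document}

\title{Open-Loop Swing-Up of a\\Continuum of Cart-Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Swing-up guarantees for the cart-pole normally rely on a known model or on feedback from the pendulum. We prove that neither is needed when the cart position is the input and its acceleration is not limited. Given any compact set of pendulums, differing in length, viscous friction and gravity, one smooth rest-to-rest cart motion takes all of them simultaneously from hanging rest into any prescribed neighborhood of upright rest. The duration and the track can both be arbitrarily short. The same holds for chains of $N$ uniform rods, for every $N$, on each compact connected family whose masses and lengths avoid an explicit closed null set. The proof rests on a criterion under which one scalar input gives a family of mechanical systems, approximately, any launch velocity that depends continuously on the unknown parameters. It yields an analytic handoff to a given linear balancing controller. For single pendulums with positive friction we also prove approximate controllability in measure between arbitrary measurable families of states.
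\end{abstract}

\section{Introduction}

Swinging up a pendulum by moving its support is a standard test problem for underactuated control. The usual solution has two phases: a large maneuver brings the pendulum close to the upright position, and a linear controller then balances it. A guarantee for the whole task must show that the first phase ends inside the region of attraction of the second. This paper asks how much information the first phase needs.

Energy-based designs use a model and measurements to steer the pendulum onto its homoclinic orbit~\cite{astrom,lozano}. Our starting point is the analysis of Jaffar~\cite{jaffar}, who combines such a law with an LQR for one known, frictionless pendulum. There, convergence to the orbit is established outside an exceptional set, and entry into the LQR region is checked numerically because the bound on the cart position is too loose. Double and triple pendulums have been swung up along trajectories computed from a model and tracked by feedback~\cite{graichen,glueck}; controllability of a known chain is studied in~\cite{caiado,lee}. Ho et al.~\cite{ho} handle large parameter uncertainty by learning from measurements. The closest open-loop mechanism is autoresonance~\cite{fajans}, in which a pendulum locks to a slowly chirped drive and gains amplitude without feedback.

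Steering a continuum of systems with one input is the subject of ensemble control. Positive results are known for Bloch equations~\cite{li,beauchard}, for linear systems~\cite{dirr}, and for nonlinear systems without drift~\cite{agrachev}. The last paper also treats finitely many rigid bodies with one input, and explains why finite ensembles do not settle the continuum: control is lost between the sampled parameters. Kazandjian et al.~\cite{kazandjian} steer densities for a known mechanical system on a torus, using two inputs per angle. On the negative side, Chen~\cite{chen} proved that no real-analytic, linear time-invariant ensemble is uniformly controllable over a parameter set with interior in $\R^d$, $d\ge2$. An uncertain cart-pole has drift, one input and several unknown parameters. To our knowledge, uniform open-loop swing-up of such a family has not been proved, even for one link.

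We make three contributions.
(i)~We give an algebraic criterion under which a family of single-input mechanical systems can be launched from rest with approximately any continuous velocity profile (Theorem~\ref{thm:launch}).
(ii)~We deduce simultaneous open-loop swing-up, to any accuracy, in any time and on any track (Theorem~\ref{thm:main}). This covers every compact family of single pendulums, and every compact connected family of $N$-link chains satisfying explicit conditions that are generic for uniform rods. The handoff to a balancing controller follows (Corollary~\ref{cor:handoff}).
(iii)~For single pendulums we reach every measurable target in measure from rest and, with positive friction, from every measurable family of initial states (Theorem~\ref{thm:measure}).
None of these results imposes a bound on the cart acceleration.

\section{System Description and Equations of Motion}

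A planar chain of $N$ rigid links hangs from a cart whose position $x(t)$ is prescribed. The angle $\theta_i$ of link $i$ is measured from the downward vertical. The equations of motion are
\begin{multline}
\sum_{j}A_{ij}\bigl[\cos(\theta_i-\theta_j)\ddot\theta_j+\sin(\theta_i-\theta_j)\dot\theta_j^2\bigr]+(D\dot\theta)_i\\
+b_i\,(g\sin\theta_i+\ddot x\cos\theta_i)=0,\qquad 1\le i\le N.
\label{eq:chain}
\end{multline}
Here $A$ is symmetric and positive definite with positive entries, $b_i>0$, $g>0$, and the friction matrix $D$ is symmetric with $D\succeq0$. A \emph{model} is a tuple $p=(A,b,D,g)$. Multiplying $(A,b,D)$ by a positive constant does not change \eqref{eq:chain}, so we identify such tuples by normalizing $\sum_i b_i=1$. A point mass $m$ on a rod of length $\ell$ corresponds to $A=m\ell^2$ and $b=m\ell$.

The state is $\mathbf z=(\theta,\dot\theta)$. With $\one=(1,\dots,1)^\top$, the hanging equilibrium is $(0,0)$ and the upright equilibrium is $(\pi\one,0)$. Set
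\begin{gather}
y\triangleq A^{-1}b,\qquad Y\triangleq\diag(y),\qquad B\triangleq\diag(b),\nonumber\\
G\triangleq B^{-1}AY,\qquad J\triangleq A^{-1}\diag(A\one)-I.
\label{eq:GJ}
\end{gather}
The matrix $G$ is similar to $A(YB^{-1})$, a positive definite matrix times a symmetric one. Hence it is diagonalizable with real eigenvalues. Also $G\one=\one$. The matrix $J$ is diagonalizable with nonnegative eigenvalues, since $AJ$ is symmetric and $\xi^\top AJ\xi=\frac12\sum_{i,j}A_{ij}(\xi_i-\xi_j)^2$.

\begin{definition}[\textsc{Admissible family}]\label{def:adm}
A model is \emph{simple} if the $y_i$ are nonzero and distinct, and the $N$ eigenvalues of $G$ have distinct absolute values. It is \emph{nonresonant} if no eigenvalue of $J$ belongs to $\{1,4,9,\dots\}$. An \emph{admissible family} is a compact set $P$ of nonresonant models lying in one connected component of the set of simple models.
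\end{definition}

For $N=1$ we have $G=1$ and $J=0$, so \emph{every compact set of single pendulums is admissible}. Section~\ref{sec:rods} treats uniform rods.

A \emph{cart motion} on $[0,T]$ is a function $x\in C_c^\infty(0,T)$. In particular, the cart starts and ends exactly at rest at the origin. A cart motion never depends on $p$.

\section{Open-Loop Swing-Up and Stabilization}

The maneuver has three stages. In the \emph{launch}, a small cart motion produces a small deflection whose dependence on $p$ is prescribed, and a burst of vibration converts that deflection into a velocity. In the \emph{flight}, the cart is still and each chain makes half a turn. In the \emph{braking}, a second burst stops the chains. The launch velocity is chosen, model by model, so that the same burst stops all of them.

\subsection{Launch Strategy}

We work with a general mechanical system with Lagrangian
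\begin{equation}
\tfrac12\dot\theta^\top M(\theta)\dot\theta-U(\theta)-\ddot x\,h(\theta)
\label{eq:lag}
\end{equation}
and friction force $-D\dot\theta$, where $D=D^\top\succeq0$. The functions $M\succ0$, $U$ and $h$ are smooth and $2\pi$-periodic in each angle. They, their derivatives and $D$ depend continuously on a parameter $p$ in a compact metric space $P$. For bounded $\ddot x$ the kinetic energy grows at a rate at most $C|\dot\theta|$, so solutions exist for all forward time. The chain \eqref{eq:chain} is the case
\begin{gather}
M_{ij}=A_{ij}\cos(\theta_i-\theta_j),\nonumber\\
U=-g\textstyle\sum_i b_i\cos\theta_i,\qquad h=\sum_i b_i\sin\theta_i.
\label{eq:MUh}
\end{gather}

\paragraph{The vibrational potential}
Define
\begin{equation}
W\triangleq\tfrac12\nabla h^\top M^{-1}\nabla h,\qquad Z\triangleq-M^{-1}\nabla W.
\end{equation}
Fast vibration of the cart adds a nonnegative multiple of $W$ to the potential. This is the classical effect of Kapitza~\cite{kapitza}; see Bullo~\cite{bullo} for general mechanical systems. We need a version that is uniform in $p$.

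A \emph{relaxed input} on $[0,T]$ is a pair $(\chi,\beta)$ with $\chi\in C_c^\infty(0,T)$ and $\beta\ge0$ piecewise constant. It drives the \emph{relaxed system}, obtained from \eqref{eq:lag} by replacing $x$ with $\chi$ and $U$ with $U+\beta(t)W$. Relaxed inputs can be concatenated.

\begin{lemma}[\textsc{Averaging}]\label{lem:avg}
For every relaxed input $(\chi,\beta)$ on $[0,T]$ there are cart motions $x_n$, converging uniformly to $\chi$, whose endpoint maps $(p,\mathbf z(0))\mapsto\mathbf z(T)$ converge to the relaxed endpoint map uniformly on compact sets.
\end{lemma}

\begin{proof}
Add $\frac{d}{dt}(\dot xh)$ to \eqref{eq:lag}. The momentum becomes $\sigma=M\dot\theta+\dot x\nabla h$, and the Hamiltonian is
\[
\tfrac12\sigma^\top M^{-1}\sigma+U-\dot x\,\sigma^\top M^{-1}\nabla h+\dot x^2W.
\]
The friction force is $-DM^{-1}(\sigma-\dot x\nabla h)$. In the variables $(\theta,\sigma)$, the vector field therefore has the form $X_0+\dot xX_1+\dot x^2X_2$. The relaxed vector field is $X_0+\dot\chi X_1+(\dot\chi^2+\beta)X_2$.

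For $r\in C_c^\infty(0,T)$ put $x_n=\chi+\sqrt2\,r(t)\sin(nt)/n$. The primitives of $\dot x_n$ and $\dot x_n^2$ converge uniformly to those of $\dot\chi$ and $\dot\chi^2+r^2$. Now let $r^2\to\beta$ boundedly in $L^1$ and take a diagonal sequence. Then $\dot x_n$ is uniformly bounded, and the primitives of $\dot x_n-\dot\chi$ and $\dot x_n^2-\dot\chi^2-\beta$ tend uniformly to zero. Integration by parts along a relaxed trajectory gives
\[
\int_0^t\bigl[(\dot x_n-\dot\chi)X_1+(\dot x_n^2-\dot\chi^2-\beta)X_2\bigr]\,dt'\longrightarrow0,
\]
uniformly in $t$, in $p$ and over bounded initial states. Gronwall's inequality, applied in a compact neighborhood of these trajectories, gives convergence of $(\theta,\sigma)$. Finally, $\sigma=M\dot\theta$ at $t=0$ and at $t=T$.
\end{proof}

Apply $\chi=0$ and $\beta=c/s$ for a time $s$. In the time variable $t/s$, with $\omega=\dot\theta$, the equations read $\theta'=s\omega$ and $\omega'=cZ(\theta)+O(s)$. As $s\to0$, the endpoint map converges uniformly on compact sets to the \emph{kick}
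\begin{equation}
\kappa_c(\theta,\omega)\triangleq\bigl(\theta,\ \omega+cZ(\theta)\bigr),\qquad c\ge0.
\label{eq:kick}
\end{equation}

\begin{definition}[\textsc{Reachable profiles}]
The set $\Reach_T\subset C(P,\R^{2N})$ consists of the uniform limits of profiles $p\mapsto\mathbf z(T;p)$ produced from $\mathbf z(0)=0$ by cart motions $x_n$ on $[0,T]$ with $\sup|x_n|\to0$.
\end{definition}

The set $\Reach_T$ is closed. It increases with $T$, since one can first wait at rest. By Lemma~\ref{lem:avg}, relaxed inputs with $\sup|\chi_n|\to0$ give the same set. Let $\varphi_\tau$ be the flow with the cart at rest. Continuity of the endpoint maps shows that $\mathbf z\in\Reach_T$ implies
\begin{equation}
\varphi_\tau(\mathbf z)\in\Reach_{T+\tau},\qquad
\kappa_c(\mathbf z)\in\Reach_{T'}\ \text{ for all }T'>T.
\label{eq:rules}
\end{equation}

\paragraph{Linearization at the hanging equilibrium}
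Put $A=M(0)$, $y=A^{-1}\nabla h(0)$ and
\begin{gather}
K\triangleq A^{-1}\nabla^2U(0),\qquad E\triangleq A^{-1}D,\nonumber\\
\Lambda\triangleq-A^{-1}\nabla^2W(0).
\end{gather}
We use two hypotheses.
\begin{itemize}
\item[(H1)] For every $p$: $\nabla U(0)=\nabla W(0)=0$, $\nabla^2U(0)\succ0$, $\nabla^2W(0)\prec0$, and $y\ne0$.
\item[(H2)] For every $p$, the matrices $K,E,\Lambda$ generate $\R^{N\times N}$ as a unital algebra. For $p\ne q$, the triples $(K,E,\Lambda)$ at $p$ and at $q$ are not simultaneously similar.
\end{itemize}
Under (H1), the linearization of the relaxed system at $\mathbf z=0$, $\chi=0$ is
\begin{equation}
\ddot\xi=\bigl(\beta(t)\Lambda-K\bigr)\xi-E\dot\xi-\ddot\chi\,y.
\label{eq:lin}
\end{equation}
With $\beta=0$ this is a linear time-invariant ensemble, to which the obstruction of~\cite{chen} applies. The switched term $\beta\Lambda$ removes that obstruction. To show this we use a matrix Stone--Weierstrass lemma, a form of a theorem of Kaplansky~\cite{kaplansky}. Appendix~\ref{app:sw} contains a proof.

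\begin{lemma}[\textsc{Generated algebra}]\label{lem:sw}
Under \textup{(H2)}, the closed unital algebra generated by the functions $K,E,\Lambda$ is $C(P,\R^{N\times N})$.
\end{lemma}

\begin{lemma}[\textsc{Prescribed small deflections}]\label{lem:lin}
Assume \textup{(H1)} and \textup{(H2)}, and let $T>0$. The final states $(\xi,\dot\xi)$ of \eqref{eq:lin}, reached from zero by relaxed inputs of duration at most $T$, are dense in $C(P,\R^{2N})$.
\end{lemma}

\begin{proof}
We use saturation in the manner of Jurdjevic and Kupka~\cite{jurdjevic}. A relaxed input acts on $\zeta=(\xi,\dot\xi)$ by an affine map $\zeta\mapsto\Phi(p)\zeta+w(p)$. Let $\mathcal T$ be the set of $w\in C(P,\R^{2N})$ such that $(I,w)$ is a uniform limit of such pairs $(\Phi_n,w_n)$, with durations tending to zero. It suffices to prove that $\mathcal T$ is the whole space.

The set $\mathcal T$ is closed. It is a linear space, because concatenation gives sums and scaling $\chi$ gives real multiples. For constant $\beta\ge0$ write
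\[
\mathcal A_\beta=\begin{bmatrix}0&I\\ \beta\Lambda-K&-E\end{bmatrix},\qquad
\mathcal N=\mathcal A_1-\mathcal A_0=\begin{bmatrix}0&0\\ \Lambda&0\end{bmatrix}.
\]
Given $w\in\mathcal T$, translate by $w/s$, apply the input $(0,\beta)$ for a time $s$, and translate by $-w/s$. The resulting pair is
\[
\bigl(e^{s\mathcal A_\beta},\ (e^{s\mathcal A_\beta}-I)w/s\bigr),
\]
which tends to $(I,\mathcal A_\beta w)$ as $s\to0$. A diagonal argument gives $\mathcal A_\beta w\in\mathcal T$. Hence $\mathcal T$ is invariant under the closed unital algebra $\mathfrak B$ generated by $\mathcal A_0$ and $\mathcal N$.

We have $\mathcal N\mathcal A_0=\diag(0,\Lambda)$. The matrix $\Lambda$ is self-adjoint for the inner product defined by $A$, and its spectrum stays in a compact subset of $(0,\infty)$. Approximation by polynomials without constant term shows that $\diag(0,I)$ and $\diag(0,\Lambda^{-1})$ lie in $\mathfrak B$. So do $\diag(I,0)$ and
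\begin{align*}
\diag(0,\Lambda^{-1})\,\mathcal N&=\begin{bmatrix}0&0\\I&0\end{bmatrix},\\
\diag(I,0)\,\mathcal A_0\,\diag(0,I)&=\begin{bmatrix}0&I\\0&0\end{bmatrix}.
\end{align*}
These four block units let us isolate $K$, $E$ or $\Lambda$ and place it in any block. By Lemma~\ref{lem:sw}, $\mathfrak B=C(P,\R^{2N\times2N})$.

It remains to find an element of $\mathcal T$ that vanishes nowhere. Take $\chi\in C_c^\infty(0,1)$ with integral one, and apply $\chi_s(t)=s^{-1}\chi(t/s)$ with $\beta=0$. Two integrations by parts show that the response from zero is
\begin{equation}
-\int_0^s\mathcal A_0^2e^{(s-t)\mathcal A_0}\begin{bmatrix}0\\y\end{bmatrix}\chi_s(t)\,dt
\ \longrightarrow\ \bar w\triangleq-\mathcal A_0^2\begin{bmatrix}0\\y\end{bmatrix}
\label{eq:seed}
\end{equation}
as $s\to0$. Thus $\bar w\in\mathcal T$. It vanishes nowhere, because $\mathcal A_0$ is invertible and $y\neq0$. Any continuous $w$ equals $(w\bar w^\top/|\bar w|^2)\,\bar w$ and therefore lies in $\mathcal T$.
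\end{proof}

\begin{theorem}[\textsc{Arbitrary launch velocities}]\label{thm:launch}
Under \textup{(H1)} and \textup{(H2)}, the profile $(0,v)$ belongs to $\Reach_T$ for every $v\in C(P,\R^N)$ and every $T>0$.
\end{theorem}

\begin{proof}
Fix a relaxed input $(\chi,\beta)$ of duration $T_0<T$, and let $\xi$ solve \eqref{eq:lin} from zero. Apply $(\varepsilon\chi,\beta)$ to the nonlinear relaxed system. For $\varepsilon=0$ the solution stays at the origin, so at time $T_0$
\[
\theta=\varepsilon\xi(T_0)+O(\varepsilon^2),\qquad\dot\theta=O(\varepsilon),
\]
uniformly in $p$. Since $Z(\theta)=\Lambda\theta+O(|\theta|^2)$, the kick $\kappa_{1/\varepsilon}$ sends this state to
\[
\bigl(0,\ \Lambda\xi(T_0)\bigr)+O(\varepsilon).
\]
For each $\varepsilon$, realize this kick to accuracy $\varepsilon$ by a relaxed input with $\chi=0$ and duration at most $T-T_0$. Since $\sup|\varepsilon\chi|\to0$, we obtain $(0,\Lambda\xi(T_0))\in\Reach_T$. By Lemma~\ref{lem:lin}, $\xi(T_0)$ can be taken arbitrarily close to $\Lambda^{-1}v$. The claim follows because $\Reach_T$ is closed.
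\end{proof}

\subsection{Flight and Braking}

Keep the cart at rest for a time $\tau$, and use $s=t/\tau$ as the time variable. The motion launched with velocity $w/\tau$ solves
\begin{equation}
M\theta''+C(\theta,\theta')+\tau D\theta'+\tau^2\nabla U=0,
\label{eq:flight}
\end{equation}
with $\theta(0)=0$ and $\theta'(0)=w$. Here $C$ collects the terms quadratic in the velocity. This equation is regular at $\tau=0$, where it describes the geodesics of $M$. Let $\Exp_p(w)$ be the value of $\theta(1)$ for $\tau=0$.

\begin{lemma}[\textsc{One kick stops every model}]\label{lem:land}
Assume \textup{(H1)} and \textup{(H2)}. Let $\theta^*\in\R^N$ and $w_0\in C(P,\R^N)$ satisfy, for every $p$,
\[
Z(\theta^*)=0,\qquad \Exp_p(w_0(p))=\theta^*.
\]
Suppose the Jacobians $\partial Z(\theta^*)$ and $\partial\Exp_p(w_0(p))$ are invertible for every $p$. Then the constant profile $(\theta^*,0)$ lies in $\Reach_T$ for every $T>0$.
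\end{lemma}

\begin{proof}
Using the solution of \eqref{eq:flight}, define
\[
\Psi(w,\tau,p)\triangleq Z(\theta(1))+\tau\,\theta'(1).
\]
At $(w_0(p),0,p)$ we have $\Psi=0$, and
\[
H_p\triangleq\partial_w\Psi=\partial Z(\theta^*)\,\partial\Exp_p(w_0(p))
\]
is invertible. By compactness of $P$, for small $\tau$ the map $w\mapsto w-H_p^{-1}\Psi(w,\tau,p)$ is a contraction of a ball about $w_0(p)$, with radius and contraction constant independent of $p$. Its fixed point $w_\tau(p)$ is continuous in $p$, solves $\Psi=0$, and tends uniformly to $w_0(p)$ as $\tau\to0$.

Fix a small $\tau\in(0,T/2)$. By Theorem~\ref{thm:launch}, $(0,w_\tau/\tau)\in\Reach_{T/2}$. Apply $\varphi_\tau$ and then $\kappa_c$ with $c=\tau^{-2}$. The final velocity is
\[
\tau^{-1}\theta'(1)+\tau^{-2}Z(\theta(1))=\tau^{-2}\Psi=0
\]
for every $p$. By \eqref{eq:rules}, $(\theta(1),0)\in\Reach_T$. As $\tau\to0$ these profiles converge uniformly to $(\theta^*,0)$, and $\Reach_T$ is closed.
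\end{proof}

We now check the hypotheses for chains. The main point is that $K$, $E$ and $\Lambda$, known only up to a common change of basis, determine the whole nonlinear model.

\begin{lemma}[\textsc{The linearization identifies the chain}]\label{lem:ident}
Every admissible family satisfies \textup{(H1)} and \textup{(H2)}.
\end{lemma}

\begin{proof}
\emph{Hypothesis (H1):} Let $C_\theta$, $S_\theta$ and $T_\theta$ be the diagonal matrices with entries $\cos\theta_i$, $\sin\theta_i$ and $\tan\theta_i$. By \eqref{eq:MUh}, $M=C_\theta AC_\theta+S_\theta AS_\theta$ and $\nabla h=C_\theta b$. Near $\theta=0$,
\begin{align*}
W&=\tfrac12b^\top(A+T_\theta AT_\theta)^{-1}b\\
&=\tfrac12b^\top y-\tfrac12\theta^\top YAY\theta+O(|\theta|^4).
\end{align*}
Since $Y$ is invertible, (H1) holds, with $K=gA^{-1}B$ and $\Lambda=A^{-1}YAY$. Put $\Gamma=G/g$. The diagonal matrices $B$ and $Y$ commute, so
\begin{equation}
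Y=K\Gamma,\qquad K^{-2}\Lambda=\Gamma^2.
\label{eq:root}
\end{equation}

\emph{Generation:} Let $\gamma_1,\dots,\gamma_N$ be the eigenvalues of $G$, ordered by absolute value. Their squares are distinct, so there is a polynomial $f$ with $f(\gamma_j^2/g^2)=\gamma_j/g$ for all $j$. By \eqref{eq:root},
\begin{equation}
\Gamma=f(K^{-2}\Lambda).
\label{eq:interp}
\end{equation}
Since $K^{-1}$ is a polynomial in $K$, the algebra generated at $p$ contains $\Gamma$ and $Y$. The $y_i$ are distinct, so it contains every coordinate projection. All entries of $K^{-1}=B^{-1}A/g$ are nonzero, so it contains every matrix unit.

\emph{Separation:} On a connected set of simple models, the following are constant by continuity: the sign of each $\gamma_j$, the index $j_0$ with $\gamma_{j_0}=1$, and the ordering of the numbers $y_i$.

Suppose $Q$ conjugates $(K,E,\Lambda)$ at $p$ to the triple at $q$. By \eqref{eq:root}, each $|\gamma_j|/g$ has the same value at $p$ and $q$, and hence so does each $\gamma_j/g$. Taking $j=j_0$ gives $g_p=g_q$. The same polynomial $f$ serves in \eqref{eq:interp} for both models, so $Q$ conjugates $G_p$ to $G_q$ and $Y_p$ to $Y_q$.

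The vectors $y_p$ and $y_q$ thus have the same entries in the same order, so $Y_p=Y_q$ and $Q$ is diagonal. The vector $Q\one$ is an eigenvector of $G_q$ for the simple eigenvalue $1$. It is therefore a multiple of $\one$, and $Q$ is scalar. Consequently $E$ and $R\triangleq B^{-1}A=gK^{-1}$ agree at $p$ and $q$. Finally, $R_{ij}/R_{ji}=b_j/b_i$ and the normalization determine $b$. Then $A=BR$ and $D=AE$ are determined too, so $p=q$.
\end{proof}

\subsection{Overall Swing-Up and Handoff}

\begin{theorem}[\textsc{Simultaneous open-loop swing-up}]\label{thm:main}
Let $N\ge1$ and let $P$ be an admissible family; for $N=1$ this is any compact set of models. For all $T,L,\delta>0$ there is a cart motion $x\in C_c^\infty(0,T)$ with $|x|\le L$ such that the solutions of \eqref{eq:chain} starting from hanging rest satisfy
\begin{equation}
\sup_{p\in P}\Bigl(|\theta(T;p)-\pi\one|+|\dot\theta(T;p)|\Bigr)<\delta.
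\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ident}, it suffices to check the remaining hypotheses of Lemma~\ref{lem:land} with $\theta^*=w_0=\pi\one$.

\emph{Braking:} The shift $\theta\mapsto\theta+\pi\one$ preserves $M$ and reverses the sign of $\nabla h$. It therefore preserves $W$ and $Z$. Hence $Z(\pi\one)=0$, and $\partial Z(\pi\one)=\Lambda$ is invertible.

\emph{Flight:} For $\tau=0$, the rigid rotation $\theta(s)=\pi s\one$ solves \eqref{eq:flight}, so $\Exp_p(\pi\one)=\pi\one$. From \eqref{eq:chain}, the variational equation along this solution is $\xi''+\pi^2J\xi=0$. If $\nu_j^2$ are the eigenvalues of $J$, then $\partial\Exp_p(\pi\one)$ has eigenvalues $\sin(\pi\nu_j)/(\pi\nu_j)$, read as $1$ when $\nu_j=0$. Nonresonance says that none of them vanishes.

Thus $(\pi\one,0)\in\Reach_T$, which is the assertion.
\end{proof}

For the balancing phase, let $\mathbf e=(x,\dot x,\theta-\pi\one,\dot\theta)$, with angles taken modulo $2\pi$. Suppose a feedback $\ddot x=-k_p\mathbf e$, with $k_p$ continuous in $p$, makes the linearization at $\mathbf e=0$ Hurwitz for every $p\in P$. LQR gains with positive definite weights qualify whenever these linearizations are stabilizable. One fixed gain qualifies if it stabilizes the whole family. The switched controller plays a cart motion until $|\mathbf e|\le\delta$ for the first time, and applies the feedback from then on.

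\begin{corollary}[\textsc{End-to-end guarantee}]\label{cor:handoff}
Let $P$ be admissible, let $k_p$ be as above, and let $L>0$. The cart starts at rest at the origin. In each case below, one threshold $\delta$ and one cart motion of finite duration give $\mathbf e(t)\to0$ and $\sup_t|x(t)|\le L$ for all pairs $(p,\mathbf z(0))\in\mathcal K$.
\begin{enumerate}
\item $\mathcal K=P\times\mathcal O$ for some neighborhood $\mathcal O$ of the hanging equilibrium. Here the duration can be prescribed in advance.
\item $D\succ0$ on $P$, and $\mathcal K$ is any compact set of pairs whose free motion tends to the hanging equilibrium. For each $p$, almost every initial state has this property.
\item $N=1$, $D>0$ on $P$, and $\mathcal K$ is any compact set of pairs.
\end{enumerate}
\end{corollary}

\begin{proof}
By compactness, the balancing loop is locally exponentially stable uniformly in $p$. Choose $\delta$ so that $|\mathbf e|\le\delta$ at the switch implies convergence with $|x|\le L$. It remains to show that the switch occurs.

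\emph{Case 1:} Use the motion of Theorem~\ref{thm:main}. It ends with $x=\dot x=0$. Its endpoint map is continuous and $P$ is compact, so $|\mathbf e(T)|<\delta$ holds on some set $P\times\mathcal O$.

\emph{Case 2:} With the cart at rest, the hanging equilibrium is stable uniformly in $p$. Choose an open neighborhood $\mathcal O'$ of it from which free motions stay in $\mathcal O$. By compactness, all motions from $\mathcal K$ have entered $\mathcal O'$ by a common time. Wait until then and use Case~1.

For the last assertion, LaSalle's principle shows that every free motion tends to one of the $2^N$ equilibria. At each equilibrium other than the hanging one, $\nabla^2U$ has a negative eigenvalue. The matrix $\lambda^2M+\lambda D+\nabla^2U$ is therefore singular for some $\lambda>0$. By the center-stable manifold theorem, such an equilibrium attracts only a null set.

\emph{Case 3:} Every free motion tends to the hanging or the upright equilibrium, so it enters $\mathcal O'$ or the open set $\{|\mathbf e|<\delta\}$. By compactness this happens by a common time. Wait until then and use Case~1. Each pendulum either triggers the switch during the wait or is swung up afterwards.
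\end{proof}

The method also applies when the input is a force, as in~\cite{jaffar}. The swing-up then uses no measurement of the cart either.

\begin{corollary}[\textsc{Force input}]\label{cor:force}
Consider a frictionless cart of known mass $m_c$, under known gravity, carrying a point mass $m$ on a rod of length $\ell$. Let $(m,\ell)$ range over a compact subset of $(0,\infty)^2$. For all $T,\delta>0$, one force $F\in C_c^\infty(0,T)$ takes every such system from $[x,\dot x,\theta,\dot\theta]=0$ to within $\delta$ of $[0,0,\pi,0]$, with $|x|\le m\ell/(m_c+m)+\delta$ throughout.
\end{corollary}

\begin{proof}
Write $F=\ddot\eta$ with $\eta\in C_c^\infty(0,T)$. The equation for $\theta$ has the form \eqref{eq:lag}, with $\eta$ in place of $x$, $h=\sin\theta$, and
\[
M=\ell(m_c+m\sin^2\theta),\qquad U=-(m_c+m)g\cos\theta.
\]
Then $W=\cos^2\theta/(2M)$, and (H1) holds with
\[
K=\frac{(m_c+m)g}{\ell m_c},\qquad\Lambda=\frac{m_c+m}{\ell^2m_c^3}.
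\]
The ratio $K/\Lambda=g\ell m_c^2$ determines $\ell$, and $K$ then determines $m$. This is (H2).

The function $Z$ is $\pi$-periodic. Moreover,
\[
\int_0^{\Exp_p(w)}\sqrt{M(\theta)}\,d\theta=w\sqrt{M(0)},
\]
so $\Exp_p$ is a diffeomorphism of $\R$. Lemma~\ref{lem:land} applies with $\theta^*=\pi$ and gives a swing-up with $\sup|\eta|$ arbitrarily small. The momentum balance $(m_c+m)x+m\ell\sin\theta=\eta$ and its derivative give the claims on $x$ and $\dot x$.
\end{proof}

\begin{remark}[\textsc{Cost of the construction}]
These are existence results. The proofs give no useful bound on $\ddot x$ or $F$, and no lower bound on the size of $\mathcal O$. The launch amplifies small deflections, so it also amplifies disturbances. Some sensitivity is unavoidable: for $D=0$, Liouville's theorem forces the volume of $\mathcal O$ to tend to zero with $\delta$ if all its states are to arrive at the same time.
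\end{remark}

\subsection{Arbitrary Targets for the Single Pendulum}

For $N=1$ the quantities $K,E,y$ are scalars, and
\begin{equation}
\ddot\theta=-E\dot\theta-K\sin\theta-y\ddot x\cos\theta,\qquad Z=y^2\sin\theta\cos\theta.
\label{eq:single}
\end{equation}
In this subsection states lie on the cylinder $\mathbb S^1\times\R$.

\begin{theorem}[\textsc{Ensemble controllability in measure}]\label{thm:measure}
Let $N=1$, and let $\mu$ be a Borel probability measure on a compact set $P$ of models. Let $\mathbf z_0,\mathbf z_1:P\to\mathbb S^1\times\R$ be measurable. Suppose that \textup{(a)} $\mathbf z_0\equiv0$, or \textup{(b)} $D>0$ on $P$. For all $L,\delta>0$ there are a time $T$ and a cart motion on $[0,T]$ with $|x|\le L$ such that the solutions starting from $\mathbf z_0$ satisfy
\[
\mu\bigl\{p:\operatorname{dist}(\mathbf z(T;p),\mathbf z_1(p))>\delta\bigr\}<\delta.
\]
In case \textup{(a)}, any $T>0$ can be prescribed.
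\end{theorem}

\begin{proof}
\emph{Case (a):} Write $\mathbf z_1=(\theta_1,\omega_1)$ and fix $\tau\in(0,T)$. By variation of constants, the lifted angle of $\varphi_{-\tau}(\theta,\omega)$ is $\theta-a\omega+r$. Here $a=\int_0^\tau e^{Es}ds\ge\tau$, and $|r|\le C$ independently of $(\theta,\omega,p)$. Put $\omega=\omega_1(p)-cZ(\theta)$. The lifted angle becomes
\[
\Theta(\theta)=\theta-a\omega_1(p)+acZ(\theta)+r.
\]
On every interval of length $\delta$, the oscillation of $Z$ is bounded below by a positive constant independent of $p$. We can therefore choose one $c$ such that, for all $p$, the continuous function $\Theta$ oscillates by more than $2\pi$ on $|\theta-\theta_1(p)|\le\delta/2$. It then takes a value in $2\pi\mathbb Z$. So for each $p$ there is a velocity $v$ for which $\kappa_c\varphi_\tau(0,v)$ is within $\delta/2$ of $\mathbf z_1(p)$.

Enumerate the rationals, and let $v(p)$ be the first one for which this distance is less than $2\delta/3$. The function $v$ is measurable. By the theorems of Lusin and Tietze, it agrees with a continuous function $\tilde v$ outside a set of measure less than $\delta$. Theorem~\ref{thm:launch} and \eqref{eq:rules} give $\kappa_c\varphi_\tau(0,\tilde v)\in\Reach_T$. Approximating this profile to within $\delta/3$ proves (a).

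\emph{Case (b):} The motion from (a) has a continuous endpoint map. It is therefore enough to bring $\mathbf z_0$ arbitrarily close to $0$ in measure, with $|x|\le L$. Let $\mathcal S_p$ be the stable manifold of the upright saddle, which consists of the saddle and two orbits. Its complement is the basin of the hanging equilibrium, and $\{(p,\mathbf z):\mathbf z\notin\mathcal S_p\}$ is open. We move most pendulums off $\mathcal S_p$ in three steps.

First, computation \eqref{eq:seed} applies equally at the upright equilibrium. It gives a cart motion $\chi$ whose linear response there is nonzero for every $p$. Apply $\varepsilon\chi$. For each $p$ and all small $\varepsilon>0$, the resulting state is not the saddle. This follows from the linear response if $\mathbf z_0(p)$ is the saddle, and from continuity otherwise. For small $\varepsilon$, only a set of arbitrarily small measure is left at the saddle. Discard that set.

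Second, wait. Each remaining pendulum is either at hanging rest or has a nonconstant analytic angle $\theta(t)$. In the latter case $Z(\theta(t))=0$ for only countably many $t$. By Fubini's theorem, there is a time at which almost every remaining pendulum is at hanging rest or has $Z(\theta)\ne0$.

Third, kick. The kick fixes hanging rest. If $Z(\theta)\ne0$, the map $c\mapsto\kappa_c(\mathbf z)$ is injective into a line $\theta=\mathrm{const}$. By analyticity, that line meets $\mathcal S_p$ in a countable set. Fubini's theorem gives one $c$ that puts almost every remaining pendulum outside $\mathcal S_p$. By openness and Lemma~\ref{lem:avg}, a cart motion of arbitrarily small amplitude does the same, except on a set of arbitrarily small measure.

All remaining pendulums now tend to hanging rest. A final wait completes the proof.
\end{proof}

\begin{remark}[\textsc{The uniform version is false}]
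Case (b) cannot hold in the uniform norm. The reason is Whitney's non-falling argument~\cite{courant,polekhin}. Let $P$ be connected, and start at rest with a continuous angle profile that maps $P$ onto $[\pi/2,3\pi/2]$. At either endpoint the input term in \eqref{eq:single} vanishes and gravity points outward. A solution that touches an endpoint therefore leaves the interval at once. The sets of parameters that first leave through $\pi/2$ and through $3\pi/2$ are open, disjoint and nonempty. So for every input, some pendulum never falls below the horizontal.
\end{remark}

\section{Chains of Uniform Rods}\label{sec:rods}

Consider uniform rods with masses $m_i$ and lengths $\ell_i$, and put $\bar m_i=\sum_{k>i}m_k$. Before normalization,
\begin{gather*}
b_i=\ell_i\bigl(\tfrac12m_i+\bar m_i\bigr),\qquad
A_{ii}=\ell_i^2\bigl(\tfrac13m_i+\bar m_i\bigr),\\
A_{ij}=\ell_ib_j\quad(i<j).
\end{gather*}

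\begin{corollary}[\textsc{Any number of links}]\label{cor:rods}
For every $N$, the set $\mathcal E_N\subset(0,\infty)^{2N}$ of masses and lengths at which the chain is resonant or not simple is closed and has measure zero. Theorem~\ref{thm:main} applies to every compact connected set of parameters $(m,\ell,D,g)$ with $(m,\ell)\notin\mathcal E_N$.
\end{corollary}

\begin{proof}
Being simple and nonresonant is an open condition. It fails exactly where one of the following rational functions of $(m,\ell)$ vanishes: $y_i$, $y_i-y_j$ for $i\ne j$, the discriminant of the characteristic polynomial of $G^2$, or $\det(J-n^2I)$ for $n\ge1$. It therefore suffices to find one simple nonresonant chain.

Take $\ell_i=4^i$ and $m_i=\varepsilon^i$, and let $\varepsilon\to0$. The matrix $R=B^{-1}A$ tends to the lower triangular matrix with entries $\ell_j$ for $j<i$ and diagonal entries $2\ell_i/3$. We have $y=R^{-1}\one$, $G=RY$ and $J=R^{-1}\diag(R\one)-I$. In the limit, $G$ and $J$ are triangular, with
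\begin{gather*}
y_i=\frac{3}{2\ell_i}\Bigl(-\frac12\Bigr)^{i-1},\qquad
G_{ii}=\Bigl(-\frac12\Bigr)^{i-1},\\
J_{ii}=\frac{3}{2\ell_i}\sum_{j<i}\ell_j<\frac12.
\end{gather*}
All the conditions hold in the limit, and hence for small $\varepsilon>0$.
\end{proof}

\emph{Double pendulum:} Direct calculation gives
\[
y_1=\frac{3(2m_1+m_2)}{\ell_1(4m_1+3m_2)},\qquad
y_2=\frac{-3m_1}{\ell_2(4m_1+3m_2)}.
\]
The eigenvalues of $G$ are $1$ and
\[
-\frac{m_1(2m_1+m_2)}{(4m_1+3m_2)(m_1+2m_2)}\in\bigl(-\tfrac12,0\bigr).
\]
Thus all two-rod chains are simple, and they form a connected set. Every compact set of nonresonant ones is therefore admissible, whether or not it is connected. The nonzero eigenvalue of $J$ is $A_{12}(A_{11}+A_{22}+2A_{12})/\det A$, which equals $48/7$ for identical rods.

\emph{Triple pendulum:} For three identical rods of length $\ell$ we have $y=(33,-9,3)^\top/(26\ell)$. The eigenvalues of $G$ are $1$, $-11/130$ and $1/26$. Those of $J$ are $0$ and $(183\pm12\sqrt{79})/13$.

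Hence the double and triple pendulums with identical rods are simple and nonresonant. Each has a fixed neighborhood of masses and lengths, independent of $T$, $L$ and $\delta$, on which Theorem~\ref{thm:main} holds with any bounded range of viscous joint friction.

\section{Conclusion}

Without an acceleration limit, one open-loop cart motion swings up an entire compact family of single pendulums from hanging rest, to any accuracy, in any time and on any track. The same is true for admissible families of chains with any number of links. The small oscillations of a vibrated chain distinguish its model within the family, and vibration turns those differences into the launch velocity that each model needs. Because the cart ends exactly at rest at the origin, the handoff requires no numerical check.

Several questions remain open. We have no estimate of the required acceleration. We do not know whether admissibility is necessary; in particular, point-mass chains with $N\ge2$ have $y_2=0$ and are not covered. We also do not know whether Theorem~\ref{thm:measure}(b) holds without friction.

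\appendices
\section{Proof of Lemma~\ref{lem:sw}}\label{app:sw}

Let $\mathfrak A$ be the closed unital algebra generated by $K,E,\Lambda$. At each $p$, take adjoints and positivity with respect to the inner product defined by $A(p)$. The corresponding norms are uniformly equivalent on $P$. The generators are self-adjoint, so $\mathfrak A$ is closed under adjoints. By polynomial approximation, it contains every continuous real function of each of its self-adjoint elements.

\emph{Two points:} Let $p\ne q$. By (H2), evaluation at either point maps $\mathfrak A$ onto $\R^{N\times N}$. Hence
\[
\{f(q):f\in\mathfrak A,\ f(p)=0\}
\]
is a two-sided ideal of $\R^{N\times N}$. If it were zero, $f(p)\mapsto f(q)$ would be a well-defined automorphism of $\R^{N\times N}$. Every such automorphism is a conjugation, which contradicts (H2). The ideal is therefore the whole matrix algebra, and some $f\in\mathfrak A$ has $f(p)=0$ and $f(q)=I$.

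\emph{Two closed sets:} Let $P_0,P_1\subset P$ be disjoint, closed and nonempty, and fix $p\in P_1$. For each $q\in P_0$, the element $f^*f$ from the previous step is nonnegative, zero at $p$, and positive definite near $q$. A suitably scaled finite sum of these gives $s_p\succeq0$ with $s_p(p)=0$ and $s_p\succeq I$ on $P_0$.

The positive part $(I-s_p)_+$ vanishes on $P_0$ and is positive definite near $p$. A scaled finite sum of such elements gives $t\succeq0$ with $t=0$ on $P_0$ and $t\succeq I$ on $P_1$. Applying the function $\min(\cdot,1)$ to $t$ yields $e\in\mathfrak A$ with
\[
0\preceq e\preceq I,\qquad e|_{P_0}=0,\qquad e|_{P_1}=I.
\]
If one of the two sets is empty, a constant $e$ has these properties.

\emph{Scalar functions:} Let $\phi:P\to[0,1]$ be continuous. For $1\le k\le n$, choose $e_k$ as above, equal to $0$ on $\{\phi\le(k-1)/n\}$ and to $I$ on $\{\phi\ge k/n\}$. At every point,
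\[
\Bigl\|\frac1n\sum_{k=1}^ne_k-\phi I\Bigr\|\le\frac1n.
\]
Hence $\phi I\in\mathfrak A$.

\emph{Matrix functions:} Let $X\in C(P,\R^{N\times N})$ and $\varepsilon>0$. For each $p$, some element of $\mathfrak A$ equals $X$ at $p$, and so lies within $\varepsilon$ of $X$ near $p$. Take a finite subcover and combine these elements by a subordinate partition of unity. The result belongs to $\mathfrak A$ and is uniformly within $\varepsilon$ of $X$. Since $\mathfrak A$ is closed, $X\in\mathfrak A$.\hfill$\square$

\end{document}
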